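# Parallel Partial Proximal Algorithms for Monotone Inclusions with Iteration Counts Sublinear in the Dimension

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the partial proximal algorithm for maximal monotone operators when many subproblems can be solved exactly and simultaneously. Let $n$ be the number of variables in the proximal terms, and suppose that a primal-dual solution of norm at most a known $\Delta$ exists. We give two randomized algorithms that reduce the residual to $\epsilon\Delta$ with any prescribed probability less than one. The first adapts its proximal terms, which may be nonsymmetric, and takes $O(\sqrt n\log(1/\epsilon))$ rounds. It attains the iteration count of interior point methods without a cost function, a barrier, or an interior point. The second keeps the proximal term fixed and takes $O(n^{3/4}\log^{3/2}(n/\epsilon))$ rounds. It also finds approximate fixed points of arbitrary nonexpansive maps of Euclidean space, given a bound on the norm of a fixed point. A round consists of independent subproblems, whose number is polynomial in $n$ and $\log(1/\epsilon)$ for the first algorithm, and in $n$ and $1/\epsilon$ for the second. For monotone variational inequalities with bounded solutions and multipliers, we obtain multiplier and constraint distribution methods whose number of rounds does not depend on the number of retained constraints or of processors.

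## 1. INTRODUCTION

For a monotone operator $\mathcal T$ in two groups of variables $(x,w)$, the partial proximal algorithm generates its iterates from

$$0\in \mathcal T(x^{k+1},w^{k+1})+\big(M(x^{k+1}-x^k),\,0\big). \tag{1}$$

The usual choice is $M=I/c$ with $c>0$. Ha [Ha90] analyzed this iteration. It is the ordinary proximal algorithm [Roc76] for the reduced operator $x\mapsto\{y\mid (y,0)\in\mathcal T(x,w)\text{ for some }w\}$.

Bertsekas and Tseng [BeT94] proposed that several processors execute iterations of this kind at once, with different proximal terms, and that the results be averaged. Their aim was to understand the constraint distribution method of Ferris and Mangasarian [FeM91]. They proved convergence for convex minimization, using the Moreau envelope as a merit function common to all processors. Their rates require growth conditions and show no gain from additional processors.

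We ask how many rounds are needed when the processors are plentiful. We do so for monotone operators, where no merit function of that kind is available. Let $T_j$, $j=1,\dots,p$, be maximal monotone operators on $\Re^{n_j}$, for example reduced operators as above. Put $T=T_1\times\cdots\times T_p$ and $n=\sum_j n_j$, and let $L$ be a subspace of $\Re^n$. The problem is to find

$$x\in L,\qquad y\in L^\perp,\qquad y\in T(x). \tag{2}$$

This format [Spi83] covers convex programs, convex-concave saddle point problems and monotone games. Access to $T_j$ is through the subproblem of finding $X_j$ such that

$$q\in T_j(X_j)+MX_j, \tag{3}$$

where $q$ is given and $M+M^{\mathsf T}$ is positive definite. When $T_j$ is a reduced operator, this is a step of type (1), and the variables $w$ do not count toward $n$. A *round* is a collection of subproblems, none of which depends on the solution of another. Subproblems and arithmetic are exact throughout.

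**Assumption A:** Problem (2) has a solution with $\|x^*+y^*\|\le\Delta$, where $\Delta>0$ is known.

Let $P_L$ be the projection on $L$, and put

$$U=2(I+T)^{-1}-I,\qquad Q=2P_L-I,\qquad \operatorname{res}(a)=\tfrac12\|U(a)-Qa\|.$$

The map $U$ is nonexpansive [Min62], and $Q$ is symmetric and orthogonal. The pair $X=(I+T)^{-1}a$, $Y=a-X$ satisfies $Y\in T(X)$. The vectors $X$ and $Y$ lie within $\operatorname{res}(a)$ of $L$ and $L^\perp$, respectively. Under Assumption A we show that $\operatorname{res}(a)\le\epsilon\Delta$ can be reached, with high probability, in

(a) $O(\sqrt n\log(1/\epsilon))$ rounds, if $M$ may be chosen freely (Prop. 2);

(b) $O(n^{3/4}\log^{3/2}(n/\epsilon))$ rounds, if $M=I$ is prescribed (Prop. 3).

The rounds have polynomial size, as specified in those propositions.

The bounds we know for general monotone problems are of two kinds. Accelerated fixed point iterations take $O(1/\epsilon)$ steps [Lie21]. Cutting plane methods take a number of steps proportional to $n$, apart from logarithms [HKS99], [NOR10]. For $\epsilon\le 1/n$, neither gives $o(n)$ rounds. Square root bounds are known for interior point methods [NeN94], for decomposition methods based on them [NeS09], [TNS13], and for a smoothing Newton method on symmetric cones [DDL26]. All of these rest on a self-concordant barrier, and an operator must be compatible with that barrier. For convex minimization from subgradients, Bubeck et al. [BJL19] obtain about $n^{1/3}\epsilon^{-2/3}$ rounds, which again is at least $n$ when $\epsilon\le1/n$.

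Both of our algorithms perturb the center of the proximal term at random and average the results. Several ingredients have precedents.

- Gaussian smoothing for parallel optimization appears in [DBW12], and the reuse of samples by importance weights in [BJL19].
- The metric update of our first algorithm resembles that of expectation consistent inference [OpW05], [FSR16]. It drives an averaged Jacobian to zero, which is a matrix form of the divergence-free condition of [MaP17].
- For gradient operators, the equations followed by our second algorithm are those of the Gaussian variational approximation [OpA09].

Our bounds concern rounds. We claim no saving in total work, and we prove no lower bounds.

Section 2 contains two estimates that hold uniformly over the operators involved. Section 3 describes the algorithms, and Section 4 bounds their numbers of rounds. Section 5 treats multiplier methods and constraint distribution.

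## 2. TWO UNIFORM ESTIMATES

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}B=(B+B^{\mathsf T})/2$. For a random vector $Z$ we write $|Z|=(E\|Z\|^2)^{1/2}$. Under an expectation, $\xi$ is a standard normal vector. Let $\Pi$ be the orthogonal projection, for the norm $|\cdot|$, on the affine functions of $\xi$.

For a nonexpansive map $R:\Re^n\to\Re^n$, put

$$r=ER(\xi),\qquad J=E[R(\xi)\xi^{\mathsf T}]=E\nabla R(\xi),\qquad W=R(\xi)-r-J\xi .$$

Thus $\Pi R=r+J\xi$. Our measure of merit is

$$\pi(R)=\big(\tfrac32\|r\|^2+\|J\|_F^2\big)^{1/2}.$$

**Lemma 1:** For every nonexpansive $R$, matrix $S$ and vector $v$,

$$|R-r|^2\le n,\qquad |S^{\mathsf T}W|^2\le\tfrac12\|S\|_F^2,\qquad \|ER(\xi+v)-r-Jv\|\le\tfrac12\|v\|^2 .$$

**Proof:** The first inequality is the Gaussian Poincaré inequality. The Hermite expansion of $W$ begins in degree two, and $E\nabla W=0$. Hence

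$$2|S^{\mathsf T}W|^2\le E\|S^{\mathsf T}\nabla W\|_F^2\le E\|S^{\mathsf T}\nabla R\|_F^2\le\|S\|_F^2 .$$

Finally, the second derivative of $t\mapsto ER(\xi+tv)$ is $E[\nabla R(\xi+tv)v\,\langle v,\xi\rangle]$, whose norm is at most $\|v\|^2$. **Q.E.D.**

For $z=(a,b)\in\Re^n\times\Re^n$, let $[z]=\|a\|^2-\|b\|^2=z^{\mathsf T}\Omega z$, where $\Omega=\operatorname{diag}(I,-I)$. A *frame* is a matrix $A$ that preserves this form. A frame satisfies $A^{-1}=\Omega A^{\mathsf T}\Omega$ and $A\Omega A^{\mathsf T}=\Omega$. For $\|S\|<1$, the singular value decomposition shows that

$$G(S)=\begin{pmatrix}G_1&-G_1S^{\mathsf T}\\-G_2S&G_2\end{pmatrix},\qquad G_1=(I-S^{\mathsf T}S)^{-1/2},\quad G_2=(I-SS^{\mathsf T})^{-1/2},$$

is a frame. The next result shows that a change of frame reduces $\pi$ by a fixed factor, whatever the map and the dimension. We fix $\rho=10^{-2}$.

**Proposition 1:** Let $R$ and $R'$ be nonexpansive, with $\pi(R)\le\rho$. Let $g,h,S$ satisfy

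$$\|g\|=\|h\|,\qquad \|h-r\|^2+\|S-J\|_F^2\le\rho^4. \tag{4}$$

If $G(S)$ carries every point $(\xi-g,\,R(\xi)-h)$ into the graph of $R'$, then $\pi(R')\le0.92\rho$.

**Proof:** Put $\alpha=\|h\|$, $\beta=\|S\|_F$ and $s^2=\frac32\alpha^2+\beta^2$. By (4),

$$s\le1.013\rho,\qquad \alpha\le0.83\rho,\qquad \alpha\beta\le0.43\rho^2 .$$

Write $R(\xi)=h+S\xi+W+e$, where $e$ is affine in $\xi$ and $|e|\le\rho^2$. The image $(\xi',\eta')$ of $(\xi-g,R(\xi)-h)$ is

$$\xi'=\xi-g-S^{\mathsf T}W+\zeta,\qquad \eta'=G_2(W+e+Sg),$$

where

$$\zeta=(G_1^{-1}-I)\xi-(G_1-I)(g+S^{\mathsf T}W)-G_1S^{\mathsf T}e .$$

By Lemma 1, $|g+S^{\mathsf T}W|^2\le\alpha^2+\beta^2/2\le s^2$. Also $\|G_1^{-1}-I\|_F\le\beta^2$ and $\|G_i-I\|\le\beta^2$. Therefore

$$|\zeta|\le\beta^2+\beta^2s+1.01\beta\rho^2\le1.06\rho^2,\qquad |\Pi\eta'|\le1.01(\rho^2+\alpha\beta)\le1.45\rho^2 .$$

Let $r',J'$ be the moments of $R'$. Since $R'$ is nonexpansive and $R'(\xi')=\eta'$,

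$$|\Pi R'|\le|\Pi\eta'|+|\xi'-\xi|\le(\alpha^2+\beta^2/2)^{1/2}+2.6\rho^2\le1.04\rho. \tag{5}$$

Comparing $\xi'$ with $\xi-g$ instead gives

$$\|ER'(\xi-g)\|\le\beta/\sqrt2+2.6\rho^2 .$$

The last inequality of Lemma 1, together with (5), then yields

$$\|r'\|\le\|ER'(\xi-g)\|+\|J'\|\alpha+\alpha^2/2\le\beta/\sqrt2+3.9\rho^2. \tag{6}$$

We have $\pi(R')^2=|\Pi R'|^2+\frac12\|r'\|^2$. By (5), (6) and the triangle inequality in the plane,

$$\pi(R')\le(\alpha^2+\tfrac34\beta^2)^{1/2}+3.8\rho^2\le\tfrac{\sqrt3}{2}s+3.8\rho^2\le0.92\rho .$$

**Q.E.D.**

The second estimate limits the response of a monotone map to a change in the covariance of its argument. It is the source of the exponent $3/4$.

**Lemma 2:** Let $\psi:\Re^n\to\Re^n$ be monotone and Lipschitz with constant $\Lambda\ge1$. Suppose that $H=\operatorname{sym}\nabla\psi(\xi)$ satisfies $EH=I$. Then for every symmetric matrix $D$,

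$$E\langle HD\xi,D\xi\rangle\le32\sqrt n\,\log(11\Lambda n)\,\|D\|_F^2 .$$

**Proof:** Let $P$ be an orthogonal projection of rank $k\ge1$. Put $\chi=\|P\xi\|^2$ and

$$\omega(\xi)=\langle\psi(\xi)-\psi(\xi-P\xi),\,P\xi\rangle .$$

Then $0\le\omega\le\Lambda\chi$. Since $P\xi$ and $\xi-P\xi$ are independent, $E\omega=\operatorname{tr}(P\,EH)=k$.

The derivative of $\omega$ in the direction $P\xi$ is $\omega+\langle HP\xi,P\xi\rangle$. Integration by parts therefore gives

$$E\langle HP\xi,P\xi\rangle=E[\omega(\chi-k)]-k .$$

Let $t=2\log(11\Lambda n)$. The event $\chi>k+2\sqrt{kt}+2t$ has probability at most $e^{-t}$ [LaM00], and $E\chi^4\le105k^4$. By the Cauchy–Schwarz inequality, this event contributes at most $\Lambda\sqrt{105}\,k^2e^{-t/2}\le k$ to $E[\omega(\chi-k)]$. Its complement contributes at most $k(2\sqrt{kt}+2t)$. Hence

$$E\langle HP\xi,P\xi\rangle\le4t\,k^{3/2}.$$

Because $H\succeq0$, the function $\nu(D)=(E\langle HD\xi,D\xi\rangle)^{1/2}$ is a seminorm. If $D\succeq0$ has eigenvalues $d_1\ge\dots\ge d_n$ and $d_{n+1}=0$, then $D=\sum_k(d_k-d_{k+1})P_k$ with projections $P_k$ of rank $k$. Summation by parts gives

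$$\nu(D)\le2\sqrt t\sum_k(d_k-d_{k+1})k^{3/4}\le2\sqrt t\sum_kd_kk^{-1/4}\le2\sqrt{2t}\,n^{1/4}\|D\|_F .$$

Splitting a general $D$ into positive and negative parts costs a further factor $\sqrt2$. **Q.E.D.**

## 3. PARALLEL ALGORITHMS

We first allow the proximal terms to vary. The state of the algorithm consists of a vector $\bar a$, a scalar $\lambda\in(0,1]$, and a frame $A$ that acts separately on each pair of subvectors $(a_j,b_j)$. Put

$$\theta=1-\lambda,\qquad \sigma=\Delta\sqrt{\lambda/n},\qquad \bar z=(\bar a,Q\bar a),\qquad \Gamma_\lambda=\{(a,\theta U(a))\mid a\in\Re^n\}.$$

The *coordinates* of a point $z$ are $(\xi,\eta)=\sigma^{-1}A(z-\bar z)$.

**Lemma 3:** For each $\xi$, exactly one point $z(\xi)=(a(\xi),\theta U(a(\xi)))$ of $\Gamma_\lambda$ has first coordinate $\xi$. Its second coordinate $R(\xi)$ is a nonexpansive function of $\xi$. The subvector $R_j$ depends only on $\xi_j$ and is obtained from one subproblem (3).

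**Proof:** Let $(A_{11},A_{12})$ be the first block row of $A$. From $A_{11}A_{11}^{\mathsf T}-A_{12}A_{12}^{\mathsf T}=I$ we see that $A_{11}$ is invertible and that $B=\theta A_{11}^{-1}A_{12}$ has norm less than one.

The condition on the first coordinate reads $a+BU(a)=w$, with $w$ known. This equation has a unique solution by the contraction theorem.

Write $a=X+Y$ and $U(a)=X-Y$, where $Y\in T(X)$. The equation becomes

$$Y+MX=(I-B)^{-1}w,\qquad M=(I-B)^{-1}(I+B).$$

The matrix $M$ is block diagonal. It has positive definite symmetric part, because $\langle(I+B)u,(I-B)u\rangle>0$ for $u\ne0$.

Finally, $[z-z']\ge0$ for $z,z'\in\Gamma_\lambda$, and $A$ preserves the form. Hence $R$ is nonexpansive. **Q.E.D.**

**Algorithm 1.** Let $\delta=5\cdot10^{-5}/\sqrt n$. Start with $\bar a=0$, $A=I$, $\lambda=1$, and repeat the following steps.

1. Draw independent standard normal vectors $\xi^1,\dots,\xi^N$, and compute all $R(\xi^i)$ in one round. Form $h=\frac1N\sum_iR(\xi^i)$ and the block diagonal matrix $S$ with blocks $S_j=\frac1N\sum_iR_j(\xi_j^i)(\xi^i_j)^{\mathsf T}$. If $\|S\|\ge1$, report failure.

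2. Find $v$ and $g$ such that $A(v,Qv)=(g,h)$.

3. Replace $\bar a$ by $\bar a+\sigma v$, $A$ by $G(S)A$, and $\lambda$ by $(1-\delta)\lambda$.

Step 2 is one linear system. The vectors $A(v,Qv)$ form an $n$-dimensional subspace on which the form vanishes, and such a subspace is the graph of an orthogonal matrix. So the solution exists, is unique, and satisfies $\|g\|=\|h\|$.

We now turn to a fixed proximal term. With $M=I$, the subproblems evaluate the map $\frac12(I-QU)$. This map is monotone and nonexpansive, and its norm at $a$ is $\operatorname{res}(a)$. For use in Section 5, we work under a slightly weaker hypothesis than the existence of a zero.

**Assumption B:** The map $\Psi:\Re^n\to\Re^n$ is monotone and nonexpansive. For a given $\bar c\ge1$, there is a vector $a^*$ with $\|a^*\|\le1$ such that

$$\bar c\,\langle\Psi(a),a-a^*\rangle\ge-1\qquad\forall a .$$

Put $\Psi_c=I+c\Psi$. For $\vartheta=(m,\Sigma)$ with $\Sigma$ symmetric positive definite, let $X$ be normal with mean $m$ and covariance $\Sigma$, and define

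$$\Phi(\vartheta,c)=\Big(E\Psi_c(X),\ \ \operatorname{sym}E\nabla\Psi_c(X)-(n\Sigma)^{-1}\Big).$$

Since $E\nabla\Psi(X)=E[\Psi(X)(X-m)^{\mathsf T}]\Sigma^{-1}$, the map $\Phi$ is smooth. Apart from explicit terms, $\Phi$ and its derivatives are expectations of $\Psi(X)$ times polynomials in $X$.

**Lemma 4:** Under Assumption B, let $\Phi(\vartheta,c)=0$ with $0\le c\le\bar c$. Then:

(a) $\frac1{n(1+c)}I\preceq\Sigma\preceq\frac1nI$, $|X|\le2$, and $|\Psi(X)|\le5$.

(b) $cE\langle\Psi(X),X-v\rangle\le1+\|v\|^2/4$ for all $v$.

(c) If $c\ge1$, then $\|\Psi(m)\|\le5/\sqrt c$.

**Proof:** The bounds on $\Sigma$ follow from $I\preceq\operatorname{sym}\nabla\Psi_c\preceq(1+c)I$. The equation $\Phi=0$ also gives, for every $v$,

$$E\langle X,X-v\rangle+cE\langle\Psi(X),X-v\rangle=E\langle\Psi_c(X),X-v\rangle=1. \tag{7}$$

This implies (b). With $v=a^*$, it gives $|X|^2-|X|\le2$, so $|X|\le2$.

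Assumption B at $a=a^*-\Psi(a^*)/2$ gives $\|\Psi(a^*)\|^2/4\le1/\bar c$. Hence $|\Psi(X)|\le2+|X-a^*|\le5$.

By (7) and monotonicity, $\langle\Psi_c(v),m-v\rangle\le1$ for all $v$. Taking $v=m-\Psi_c(m)/(2+2c)$ yields $\|\Psi_c(m)\|^2\le4(1+c)$. Since $\|m\|\le2$, part (c) follows. **Q.E.D.**

We show in Section 4 that the solution $(0,I/n)$ at $c=0$ continues to a smooth curve $\vartheta(c)=(m(c),\Sigma(c))$ of solutions on $[0,\bar c]$. The second algorithm follows this curve. It uses a tolerance $\epsilon_0\in(0,1)$ and the parameters

$$\ell=\log(2n\bar c),\qquad \kappa=(2n\bar c/\epsilon_0)^{C_0},\qquad \delta'=(C_1n^{3/4}\sqrt\ell)^{-1},$$

where $C_0$ and $C_1$ are sufficiently large absolute constants.

**Algorithm 2.** Start with $c=0$ and $\vartheta=(0,I/n)$, and repeat the following steps until $c=\bar c$.

1. Draw independent samples from the normal law with the current parameters $\vartheta$. Evaluate $\Psi$ at all of them in one round, and divide them into batches.

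2. Increase $\log(1+c)$ by $\delta'$, or until $c=\bar c$, through increments of $c$ equal to $\kappa^{-5}$ (the last may be smaller). After each increment, take one Newton step for $\Phi(\cdot,c)=0$. Estimate $\Phi$ and its Jacobian from an unused batch, weighting each sample by the ratio of the current normal density to the sampling density.

Step 2 requires no further evaluations of $\Psi$.

## 4. RATE OF CONVERGENCE

We begin with Algorithm 1. The following lemma shows that a small value of $\pi$ controls both the frame and the residual.

**Lemma 5:** Let Assumption A hold, and let the state $(\bar a,A,\lambda)$ satisfy $\pi(R)\le\rho$. Then

$$\|A\|\le1.8/\sqrt\lambda,\qquad |U(a(\xi))|\le3.05\Delta,\qquad \operatorname{res}(\bar a)\le3\sqrt\lambda\,\Delta .$$

**Proof:** For $z,z'\in\Gamma_\lambda$ we have

$$[z-z']\ge\frac{1-\theta^2}{1+\theta^2}\|z-z'\|^2\ge\lambda\|z-z'\|^2. \tag{8}$$

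Thus $z(\cdot)$ is Lipschitz with constant $\sigma/\sqrt\lambda$. Write $A^{-1}=(B_1,B_2)$ in block columns. Averaging the Jacobian of $z(\cdot)$ gives $\|B_1+B_2J\|\le\lambda^{-1/2}$.

From $B_1B_1^{\mathsf T}-B_2B_2^{\mathsf T}=\Omega$ we get $\|B_1\|\ge1$ and $\|B_2\|^2\le\|B_1\|^2+1\le2\|B_1\|^2$. Consequently

$$\|A\|=\|A^{-1}\|\le\sqrt3\,\|B_1\|\le\frac{\sqrt3}{(1-\sqrt2\rho)\sqrt\lambda}\le\frac{1.8}{\sqrt\lambda}.$$

Next, let $(\tilde\xi,\tilde\eta)$ be any point of the graph of $R$. Write $\tilde\xi=tv$ with $t\ge0$ and $\|v\|=1$. By Lemma 1, $\|ER(\xi+v)\|\le0.52$. By nonexpansiveness,

$$\|\tilde\eta-ER(\xi+v)\|^2\le E\|\tilde\xi-\xi-v\|^2=n+(t-1)^2 .$$

So $\|\tilde\eta\|\le0.52+(n+(t-1)^2)^{1/2}$. Squaring, and bounding the square root by $\sqrt n+t+1$ in the cross term, we obtain

$$\|\tilde\eta\|^2-\|\tilde\xi\|^2\le4.4n-0.96\|\tilde\xi\|. \tag{9}$$

Let $\hat a$ be the fixed point of the contraction $\theta QU$. Put $u=QU(\hat a)$ and $a^*=x^*+y^*$. Since $a^*=QU(a^*)$, we have $\|u-a^*\|\le\|\theta u-a^*\|$. Hence $(1+\theta)\|u\|^2\le2\langle u,a^*\rangle$, so that $\|U(\hat a)\|\le2\Delta$.

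The point $\hat z=(\hat a,Q\hat a)$ lies in $\Gamma_\lambda$, and $[\hat z-\bar z]=0$. Its coordinates therefore satisfy $\|\hat\eta\|=\|\hat\xi\|$, and (9) gives $\|\hat\eta\|\le4.6n$. Using (8),

$$\lambda|z(\xi)-\hat z|^2\le\sigma^2E\big(\|\xi-\hat\xi\|^2-\|R(\xi)-\hat\eta\|^2\big)\le\sigma^2\big(n+2\|r\|\,\|\hat\eta\|\big)\le1.1\lambda\Delta^2 .$$

Thus $|a(\xi)-\hat a|\le1.05\Delta$, which proves the second assertion.

Since $Ez(\xi)-\bar z=\sigma A^{-1}(0,r)$, we have $\|\bar a-Ea(\xi)\|\le0.02\Delta$. Therefore $\|U(\bar a)\|\le3.07\Delta$. Applying (9) to the coordinates of $(\bar a,\theta U(\bar a))$ gives

$$\|\theta U(\bar a)-Q\bar a\|^2\le4.4n\sigma^2=4.4\lambda\Delta^2 .$$

It follows that $2\operatorname{res}(\bar a)\le(2.1\sqrt\lambda+3.07\lambda)\Delta$. **Q.E.D.**

**Proposition 2:** Let Assumption A hold, and let $\epsilon,\tau\in(0,1)$. Run Algorithm 1 for

$$k=\Big\lceil\frac2\delta\log\frac3\epsilon\Big\rceil=O\Big(\sqrt n\log\frac3\epsilon\Big)$$

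rounds, with $N\ge13\rho^{-4}\tau^{-1}k\sum_jn_j^2$. Then with probability at least $1-\tau$, the final vector satisfies $\operatorname{res}(\bar a)\le\epsilon\Delta$.

**Proof:** Initially $R\equiv0$. We show that if $\pi(R)\le\rho$ at the start of a round, then the same holds at the start of the next, except with conditional probability $\tau/k$. Lemma 5 then gives the result, since the final $\lambda$ is at most $(\epsilon/3)^2$.

The matrix $J$ is block diagonal, and $h$ and $S$ are unbiased estimates of $r$ and $J$. Nonexpansiveness and Jensen's inequality give $\|R_j(\xi_j)-r_j\|^2\le\|\xi_j\|^2+n_j$. Hence

$$E\big(\|h-r\|^2+\|S-J\|_F^2\big)\le\frac1N\sum_jE\big[\|R_j\|^2(1+\|\xi_j\|^2)\big]\le\frac{13}N\sum_jn_j^2 .$$

By Markov's inequality, (4) fails with probability at most $\tau/k$. Assume that it holds.

Update $\bar a$ and $A$ first, keeping $\lambda$ fixed, and let $R'$ be the map of this intermediate state. The new coordinates of a point with old coordinates $(\xi,\eta)$ are $G(S)(\xi-g,\eta-h)$. By Prop. 1, $\pi(R')\le0.92\rho$. In particular, Lemma 5 applies to the intermediate state, to which $A$ and $a(\cdot)$ now refer.

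Now reduce $\lambda$, and let $R^+$ be the resulting map. The point $(a(\xi),(\theta+\delta\lambda)U(a(\xi)))$ lies in $\Gamma_{(1-\delta)\lambda}$. Its new coordinates are

$$(1-\delta)^{-1/2}\Big((\xi,R'(\xi))+\frac{\delta\lambda}{\sigma}A\big(0,U(a(\xi))\big)\Big).$$

Write these as $(\xi,R'(\xi))+Z$. By Lemmas 1 and 5,

$$|Z|\le(0.72+5.5)\,\delta\sqrt n\le6.3\,\delta\sqrt n .$$

Since $R^+$ is nonexpansive, $|R^+(\xi)-R'(\xi)|\le\sqrt2\,|Z|\le9\delta\sqrt n$. Therefore

$$\pi(R^+)\le0.92\rho+\sqrt{3/2}\cdot9\delta\sqrt n\le\rho .$$

**Q.E.D.**

For Algorithm 2, the essential point is that the normal law moves slowly along the curve, when the motion is measured in its own standard deviations.

**Lemma 6:** Let Assumption B hold. The equation $\Phi(\vartheta,c)=0$ has a smooth solution curve on $[0,\bar c]$ starting from $(0,I/n)$. Along it, the inverse of the Jacobian $\Phi_\vartheta$ is bounded by a fixed power of $2n\bar c$. Moreover, write

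$$\Sigma=KK^{\mathsf T},\qquad \frac{dm}{dc}=Ku,\qquad \frac{d\Sigma}{dc}=2KDK^{\mathsf T}.$$

Then, with an absolute constant $C$,

$$\|u\|+\|D\|_F\le\frac{C\,n^{3/4}\sqrt\ell}{1+c}. \tag{10}$$

**Proof:** Consider any solution with $c\in[0,\bar c]$. Write $X=m+K\xi$ and

$$\psi(\xi)=nK^{\mathsf T}\Psi_c(m+K\xi),\qquad H=\operatorname{sym}\nabla\psi(\xi).$$

The map $\psi$ is monotone, with Lipschitz constant $1+c$ by Lemma 4(a). Also

$$H\succeq nK^{\mathsf T}K\succeq(1+c)^{-1}I. \tag{11}$$

If $\Phi=(\Phi_1,\Phi_2)$, then the pair

$$\tilde\Phi=\big(E\psi,\ \operatorname{sym}E[\psi\xi^{\mathsf T}]-I\big)$$

equals $(nK^{\mathsf T}\Phi_1,\,nK^{\mathsf T}\Phi_2K)$. At our solution, $E\psi=0$ and $EH=I$.

Vary $(m,K,c)$ in a direction $(Ku,KD,\gamma)$, where $u$, the symmetric matrix $D$ and the scalar $\gamma$ are arbitrary. With $V=u+D\xi$, the derivative of $\psi$ is

$$D\psi+\nabla\psi\,V+\gamma nK^{\mathsf T}\Psi(X).$$

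Since $E\langle D\psi,V\rangle=\operatorname{tr}D^2$, the derivative $d\tilde\Phi$ satisfies

$$\langle d\tilde\Phi,(u,D)\rangle=\|D\|_F^2+\mathcal E+\gamma\varphi, \tag{12}$$

where

$$\mathcal E=E\langle HV,V\rangle,\qquad \varphi=nE\langle\Psi(X),KV\rangle .$$

The skew part of $\nabla\psi$ has dropped out, so no cost function is needed.

For $\gamma=0$, the right side of (12) is at least $\|D\|_F^2+\|u\|^2/(1+c)$, by (11). With the bounds on $\Sigma$, this proves that $\Phi_\vartheta$ is invertible and that its inverse is bounded as claimed. By Lemma 4(a), all solutions lie in a compact set of admissible parameters. The implicit function theorem therefore continues the curve to $\bar c$.

Along the curve, (12) holds with $\gamma=1$ and zero left side. By (11), $\sqrt n\,|KV|\le\mathcal E^{1/2}$. Lemma 4(a) then gives two estimates:

$$|\varphi|\le5\sqrt n\,\mathcal E^{1/2},$$

$$c|\varphi|=\big|\operatorname{tr}D-nE\langle X,KV\rangle\big|\le\sqrt n\,\big(\|D\|_F+2\mathcal E^{1/2}\big).$$

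Adding them and using (12), we obtain

$$(\|D\|_F^2+\mathcal E)^{1/2}\le\frac{\sqrt{50n}}{1+c}.$$

Finally, since $EH=I$,

$$\|u\|=(E\langle Hu,u\rangle)^{1/2}\le\mathcal E^{1/2}+(E\langle HD\xi,D\xi\rangle)^{1/2}.$$

Lemma 2 with $\Lambda=1+c$ bounds the last term and yields (10). **Q.E.D.**

**Proposition 3:** Let $\epsilon,\epsilon_0,\tau\in(0,1)$.

(a) Under Assumption B, Algorithm 2 returns a vector within $\epsilon_0$ of $m(\bar c)$, with probability at least $1-\tau$, in $O(n^{3/4}\log^{3/2}(2n\bar c))$ rounds. A number of evaluations of $\Psi$ and of arithmetic operations polynomial in $n$, $\bar c$, $1/\epsilon_0$ and $1/\tau$ suffices.

(b) Let $\mathcal N:\Re^n\to\Re^n$ be nonexpansive, with a fixed point of norm at most a known $\Delta>0$. A vector $a$ with $\frac12\|a-\mathcal N(a)\|\le\epsilon\Delta$ can be found, with probability at least $1-\tau$, in $O(n^{3/4}\log^{3/2}(2n/\epsilon))$ rounds of evaluations of $\mathcal N$. Their number is polynomial in $n$, $1/\epsilon$ and $1/\tau$. In particular, under Assumption A, $\operatorname{res}(a)\le\epsilon\Delta$ is reached within these bounds using only subproblems with $M=I$.

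**Proof:** (a) The number of rounds is $\lceil\log(1+\bar c)/\delta'\rceil$, which has the stated order.

We have $\|\Psi(x)\|\le3+\|x\|$. By Lemmas 4 and 6, we can choose $C_0$ so that $\kappa\ge100$ and so that $\kappa$ bounds the following:

- $\Phi_\vartheta^{-1}$ on the curve;
- the first and second derivatives of $\Phi$ within distance $1/\kappa$ of the curve.

Then $\|d\vartheta/dc\|\le\kappa^2$.

We claim that the error is at most $\kappa^{-3}$ after each Newton step, provided that the estimates $\hat\Phi$ and $\hat\Phi_\vartheta$ are accurate to $\kappa^{-5}$. After an increment of $c$, the error $e=\vartheta-\vartheta(c)$ has norm at most $2\kappa^{-3}$. So $\hat\Phi_\vartheta$ is within $3\kappa^{-2}$ of the Jacobian at $\vartheta(c)$, and $\|\hat\Phi_\vartheta^{-1}\|\le2\kappa$. The new error is $\hat\Phi_\vartheta^{-1}(\hat\Phi_\vartheta e-\hat\Phi)$. By Taylor's formula, its norm is at most

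$$2\kappa\,(6\kappa^{-5}+2\kappa^{-5}+\kappa^{-5})\le\kappa^{-3}.$$

This proves the claim.

It remains to obtain such estimates from the samples of a single round. Choose $C_1$ so that, by (10), the integral of $\|u\|+\|D\|_F$ over a round is at most $1/20$. Take the factor $K$ to solve $dK/dc=KD$. If $(m_0,K_0)$ are the values on the curve at the start of the round, then throughout the round

$$\|K_0^{-1}(m-m_0)\|\le0.06,\qquad \|K_0^{-1}K-I\|_F\le0.06 .$$

The iterates stay within $2\kappa^{-3}$ of the curve, and $C_0$ is large. So, in coordinates where the sampling law is standard normal, each Newton iterate has mean $\mu$ and covariance $I+B$ with $\|\mu\|\le0.1$ and $\|B\|_F\le0.2$. Under the sampling law, the importance weight has fourth moment

$$\det(I+B)^{-3/2}\det(I-3B)^{-1/2}\exp\big(6\mu^{\mathsf T}(I-3B)^{-1}\mu\big).$$

The terms linear in $B$ cancel in the logarithm, so this is bounded by an absolute constant.

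The integrands being estimated have fourth moments bounded by a power of $\kappa$. By the Cauchy–Schwarz inequality, the weighted samples therefore have variance bounded by a power of $\kappa$. Given the sampling law, each batch is independent of the iterate at which it is used. The total number of Newton steps is polynomial. Chebyshev's inequality and a union bound now show that batches of polynomial size suffice. The final error is at most $\kappa^{-3}\le\epsilon_0$.

(b) Rescale so that $\Delta=1$. The map $\Psi=\frac12(I-\mathcal N)$ satisfies Assumption B for every $\bar c$. Take $\bar c=100/\epsilon^2$ and $\epsilon_0=\epsilon/2$, and use Lemma 4(c). For problem (2), take $\mathcal N=QU$. **Q.E.D.**

## 5. RELATION TO MULTIPLIER METHODS

Bertsekas and Tseng identified partial proximal steps for a dual function with multiplier steps in which only some constraints are eliminated. We now bound the number of rounds for two methods of this type, applied to variational inequalities.

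Let $F$ be continuous and monotone on a nonempty compact convex set $C$, which represents the retained constraints. The eliminated constraints are $n$ linear inequalities $Bz\le b$. We seek $z\in C$ and a multiplier $x\in\Re^n$ such that

$$\langle F(z)+B^{\mathsf T}x,\,z'-z\rangle\ge0\quad\forall z'\in C,\qquad 0\le x\perp b-Bz\ge0. \tag{13}$$

Fix a penalty parameter $\gamma>0$. Given $x$, the multiplier subproblem is to find $z\in C$ satisfying the first condition in (13) with $x$ replaced by

$$x^+=[x+\gamma(Bz-b)]_+ .$$

A solution exists because $C$ is compact and convex.

**Proposition 4:** Suppose that (13) has a solution whose multiplier has norm at most a known $\Delta>0$, and let $\epsilon,\tau\in(0,1)$. With probability at least $1-\tau$, a solution of (13) with $b$ changed by at most $\epsilon\Delta/\gamma$ in norm can be found in $O(n^{3/4}\log^{3/2}(2n/\epsilon))$ rounds of multiplier subproblems. The number of subproblems is polynomial in $n$, $1/\epsilon$ and $1/\tau$.

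**Proof:** Let $(z,x^+)$ and $(\tilde z,\tilde x^+)$ solve the subproblems at $x$ and $\tilde x$. Monotonicity gives $\langle x^+-\tilde x^+,B(z-\tilde z)\rangle\le0$. Since $[\cdot]_+$ is firmly nonexpansive,

$$\|x^+-\tilde x^+\|^2\le\langle x^+-\tilde x^+,\,x-\tilde x+\gamma B(z-\tilde z)\rangle\le\langle x^+-\tilde x^+,\,x-\tilde x\rangle .$$

Thus $x\mapsto x^+$ is single valued and nonexpansive, and every multiplier of (13) is a fixed point. Prop. 3(b), with $\epsilon/2$ in place of $\epsilon$, yields $x$ with $\|x-x^+\|\le\epsilon\Delta$. The corresponding pair $(z,x^+)$ solves (13) with $b$ replaced by $b+(x^+-x)/\gamma$. **Q.E.D.**

The bound involves neither the dimension of $z$ nor the retained constraints.

We next distribute the constraints among $p$ processors. Let $F:\Re^d\to\Re^d$ be continuous and monotone, and let $C_1,\dots,C_p$ be closed convex sets. Processor $j$ works with $T_j=F+N_{C_j}$, where $N_{C_j}$ is the normal cone, so it sees only its own constraints.

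Taking $L$ to be the diagonal of $(\Re^d)^p$, Prop. 2 gives $O(\sqrt{pd}\,\log(3/\epsilon))$ rounds under Assumption A. The dependence on $p$ can be removed by averaging the proximal steps of the processors.

**Proposition 5:** Suppose that, after scaling, there exist $x^*$ and $y_j^*\in T_j(x^*)$ with

$$\|x^*\|\le1,\qquad \sum_jy^*_j=0,\qquad \frac1p\sum_j\|y_j^*\|^2\le1 .$$

Let $\epsilon,\tau\in(0,1)$. In $O(d^{3/4}\log^{3/2}(2d/\epsilon))$ rounds of evaluations of the maps $(I+\epsilon T_j)^{-1}$, one can find a vector $x$ that satisfies, with probability at least $1-\tau$,

$$\frac1p\sum_j\operatorname{dist}(x,C_j)^2\le4\epsilon^2,$$

$$\langle F(u),x-u\rangle\le2\epsilon\big(1+\|u\|^2+\|F(u)\|^2\big)\qquad\forall u\in\bigcap_jC_j .$$

The number of evaluations per processor is polynomial in $d$, $1/\epsilon$ and $1/\tau$.

**Proof:** Put

$$X_j(a)=(I+\epsilon T_j)^{-1}a,\qquad Y_j(a)=\frac{a-X_j(a)}{\epsilon},\qquad \Psi(a)=a-\frac1p\sum_jX_j(a).$$

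The map $\Psi$ is monotone and nonexpansive. Using $\sum_jy_j^*=0$ and $a=X_j+\epsilon Y_j$, we find

$$\langle\Psi(a),a-x^*\rangle=\frac\epsilon p\sum_j\langle Y_j-y_j^*,\,X_j-x^*+\epsilon Y_j\rangle\ge\frac{\epsilon^2}p\sum_j\langle Y_j-y_j^*,Y_j\rangle\ge-\frac{\epsilon^2}4. \tag{14}$$

So Assumption B holds with $\bar c=\epsilon^{-2}$. Apply Prop. 3(a) with $\epsilon_0=\epsilon/4$, and let $X$ be normal with parameters $(m,\Sigma)=\vartheta(\bar c)$.

Put $s^2=\frac1p\sum_jE\|Y_j(X)\|^2$. By (14) and Lemma 4(b) with $v=x^*$, we have $s^2-s\le5/4$, so $s\le1.75$. Since $\operatorname{dist}(X,C_j)\le\epsilon\|Y_j(X)\|$, Jensen's inequality gives

$$\frac1p\sum_j\operatorname{dist}(m,C_j)^2\le(1.75\,\epsilon)^2 .$$

For $u\in\bigcap_jC_j$, let $v=u+\epsilon F(u)$. Then $X_j(v)=u$ for all $j$, so $\Psi(v)=\epsilon F(u)$. Monotonicity and Lemma 4(b) give

$$\epsilon\langle F(u),m-v\rangle\le E\langle\Psi(X),X-v\rangle\le\epsilon^2\big(1+\|v\|^2/4\big).$$

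Therefore

$$\langle F(u),m-u\rangle\le\epsilon\big(1+\tfrac12\|u\|^2+\tfrac32\|F(u)\|^2\big).$$

Both assertions follow from $\|x-m\|\le\epsilon/4$. **Q.E.D.**

The loss of $n^{1/4}$ between Props. 2 and 3 enters through Lemma 2. We do not know whether a fixed proximal term permits $\sqrt n$ rounds, up to logarithms, for general monotone operators.
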